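# Kissing Numbers and the Sphericity of Line Graphs and Trees

Claude

*Autonomous unpublished manuscript*

Frankl and Maehara bounded the sphericity of line graphs and of trees by constant multiples of the logarithm of the order. A lower bound is proved which shows that the best asymptotic constant for line graphs is strictly larger than the best one for trees. For large trees the extremal problem is solved exactly in terms of kissing numbers: if $\ell$ is sufficiently large, no tree with $\ell$ leaves has greater sphericity or contact dimension than the star $K_{1,\ell}$.

## 1. HOW FAR THE BOUNDS FOR LINE GRAPHS AND TREES CAN BE IMPROVED

Our lower bound rests on a lemma about random samples, proved in Section 2. Write $\operatorname{avg}$ for an arithmetic mean. Averaging over pairs shows that
$$\operatorname{avg}\|y_i\|^2\le \tfrac12\quad\text{if the points $y_i$ have sum $0$ and diameter at most $1$.}\tag{1}$$
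The lemma improves (1) for points close to a large random sample. Call $a_1,\dots,a_n\in\mathbb R^k$ *spread* if all $\|a_v\|\le3$ and every set of at least $n/2$ indices contains at least $e^{k/20}$ indices whose points have mutual distances at least $1/20$.

**Lemma 1.** There is an absolute constant $0<\beta<1$ with the following property. Fix $0<\rho\le\beta^2/100$ and put $D=\lceil e^{8\rho^2k}\rceil$. Let $a_1,\dots,a_n\in\mathbb R^k$ be spread, and let $v_1,\dots,v_{2D}$ be independent uniform indices. Then, with probability tending to 1 as $k\to\infty$, uniformly in $n$ and $(a_v)$, all $y_1,\dots,y_{2D}\in\mathbb R^k$ with sum 0 and diameter at most 1 satisfy
$$\operatorname{avg}\left(\|y_i\|^2-\|y_i-a_{v_i}\|^2\right)\le\tfrac12-\tfrac14\rho\beta^2 .$$

The *sphericity* $\operatorname{sph}(G)$ is the least $k$ for which the vertices of $G$ can be placed at distinct points of $\mathbb R^k$ so that exactly the adjacent pairs have distance less than 1. For the *contact dimension* $\operatorname{cd}(G)$, adjacent pairs must have distance 1 and all other pairs distance greater than 1. Rescaling gives $\operatorname{sph}(G)\le\operatorname{cd}(G)$. Logarithms are natural.

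Let $\tau(k)$ be the strict kissing number, the largest number of unit vectors in $\mathbb R^k$ with mutual angles greater than $60^\circ$. Put $\kappa(\ell)=\min\{k:\tau(k)\ge\ell\}$. If the mutual distances of some points in a ball exceed its radius, their mutual angles at the centre exceed $60^\circ$. Hence
$$\operatorname{sph}(K_{1,\ell})=\operatorname{cd}(K_{1,\ell})=\kappa(\ell).$$

Let $N(k,t)$ be the largest number of unit vectors in $\mathbb R^k$ with mutual inner products at most $t$. Kabatiansky and Levenshtein [5] proved that, for fixed $0<t<1$,
$$\limsup_{k\to\infty} \frac{\log N(k,t)}{k}\le(1+q)\log(1+q)-q\log q,\qquad q=\frac{(1-t^2)^{-1/2}-1}{2}.$$
In particular, for large $k$,
$$N(k,\tfrac12)\le e^{0.279k},\qquad N(k,0.411)\le e^{0.197k},\qquad N(k,\tfrac14)\le e^{0.085k}.\tag{2}$$
For a uniform unit vector $u\in\mathbb R^k$ and a fixed unit vector $e$, we use the standard cap estimate
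$$\operatorname{Prob}(\langle u,e\rangle\ge t)\le(1-t^2)^{(k-1)/2}\qquad(0\le t\le1).\tag{3}$$
By a greedy choice it gives $\tau(k)\ge(4/3)^{(k-1)/2}$.

Frankl and Maehara [3] deduced from the Johnson–Lindenstrauss lemma that $\operatorname{sph}(L(G))<108\log m$ when the number $m$ of edges of $G$ is large. The order $\log m$ is necessary, by the Poincaré inequality for expanders (see [2]). The optimality of the Johnson–Lindenstrauss lemma [7] gives no further information here, since sphericity requires no gap between edges and non-edges.

The next theorem goes beyond the kissing bound. The dimension grows by a fraction $\varepsilon$, while the logarithm of the order grows only by a fraction $O(\varepsilon^2)$.

**Theorem 1.** There are absolute constants $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every integer $j\ge j_0(\varepsilon)$, some bipartite graph $G$ with at most $\tau(j)e^{C\varepsilon^2j}$ edges has
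$$\operatorname{sph}(L(G))>(1+\varepsilon)j.$$

**Proof.** Put
$$\varepsilon_0=10^{-4}\beta^4,\qquad \rho=100\varepsilon/\beta^2,\qquad k=\lfloor(1+\varepsilon)j\rfloor,\qquad n=j\tau(j),$$
and take $D$ as in Lemma 1. Let $U$ be a set of $nk^2$ vertices. For each *slot* $(u,i)$, with $u\in U$ and $1\le i\le 2D$, choose an independent uniform $v(u,i)\in\{1,\dots,n\}$ and join $u$ to it, keeping one copy of any repeated edge. The slot is said to lie in *row* $u$ and *column* $v(u,i)$. Join one more vertex to all of $1,\dots,n$. For large $j$, the resulting graph $G$ has at most $n+2Dnk^2\le\tau(j)e^{9\rho^2j}$ edges, and $L(G)$ has diameter at most 3.

As in [2], a net lets us treat all embeddings at once. Fix a $(1/k)$-net with at most $(7k)^k$ points in the ball of radius 3. Given a spread sequence $\hat a_1,\dots,\hat a_n$ of net points, call a row *good* if its indices satisfy the conclusion of Lemma 1 and the mean of $\hat a_{v(u,i)}$ over the row is within $1/k$ of $\operatorname{avg}_v\hat a_v$.

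By Lemma 1 and Chebyshev's inequality, each row is good with probability $1-o(1)$, independently of the others. By Hoeffding's inequality, the fraction of bad rows exceeds its expectation by $k^{-1/4}$ with probability at most $\exp(-2nk^{3/2})$. There are at most $(7k)^{kn}$ sequences. So we can fix $G$ such that, for every spread sequence of net points, the fraction of bad rows is $o(1)$. By Chernoff's bound, we may also require every column to have between $Dk^2$ and $3Dk^2$ slots.

Suppose that $L(G)$ is represented in $\mathbb R^k$, and let $x_{ui}$ represent the edge of slot $(u,i)$. Each row and each column has diameter at most 1. Slots sharing neither a row nor a column have distance at least 1. Let $c_u$ and $a_v$ be the centroids of row $u$ and column $v$, and translate so that $\sum_v a_v=0$. All these points then have norm at most 3. Let $\hat a_v$ be a net point nearest to $a_v$.

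We claim that $(\hat a_v)$ is spread. Otherwise, taking a maximal separated subset, we find a ball of radius $1/20$ containing $\hat a_v$ for at least $ne^{-k/20}/2$ indices $v$. By (1), each of these columns has a slot within $1/\sqrt2$ of $a_v$. Choose one per column, and then retain one from each row that occurs. This leaves at least
$$ne^{-k/20}/(4D)\ge e^{0.09k}$$
points, where we used $n\ge e^{0.142k}$ and $\rho\le0.01$. They have mutual distances at least 1 and lie in a ball of radius $\sqrt{2/3}$. Lifting them to a hemisphere over this ball gives $N(k+1,\frac14)\ge e^{0.09k}$, contrary to (2).

For a slot in row $u$ and column $v$, put $y_{ui}=x_{ui}-c_u$. Then
$$\|x_{ui}\|^2=\|x_{ui}-a_v\|^2+\left(\|y_{ui}\|^2-\|y_{ui}-a_v\|^2\right)+2\langle a_v,c_u\rangle.$$
The first term averages at most $1/2$ over every column. Over a good row, the second averages at most $\frac12-25\varepsilon+O(1/k)$, and the third averages $O(1/k)$. All terms are bounded, so bad rows contribute $o(1)$. Hence, for large $j$,
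$$\operatorname{avg}\|x_{ui}\|^2\le1-20\varepsilon.$$

Thus a fraction at least $10\varepsilon$ of the slots have $\|x_{ui}\|^2\le1-10\varepsilon$. Each slot shares a row or column with at most $4Dk^2$ slots. We can therefore choose at least $5\varepsilon n$ of these points with mutual distances at least 1.

Project them onto a random $j$-dimensional subspace. The discarded component of each point has expected squared length at most $\varepsilon$. For some subspace, at least half of these squared lengths are at most $2\varepsilon$. The corresponding projections have squared norms at most $1-10\varepsilon$ and squared distances at least $1-8\varepsilon$. So $\tau(j)\ge2\varepsilon n=2\varepsilon j\tau(j)$, which is false for large $j$. ∎

For large trees, the argument of [3] gives $\operatorname{sph}(T)<105\log|T|$, and [4] improves this to $\operatorname{cd}(T)<7.3\log|T|$. For fixed maximum degree at least 3, the worst case has order $\log|T|/\log\log|T|$; see [1]. The following lemma, proved in Section 3, shows that in the unrestricted problem the only obstruction is a single vertex of large degree.

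**Lemma 2.** Let $k$ be sufficiently large, and let $T$ be a tree with at most $e^{0.28k}$ leaves. If one vertex has degree at most $\tau(k)$ and all others have degree at most $0.9\tau(k)$, then $\operatorname{cd}(T)\le k$.

**Theorem 2.** If $\ell$ is sufficiently large, every tree $T$ with at most $\ell$ leaves satisfies
$$\operatorname{sph}(T)\le\operatorname{cd}(T)\le\kappa(\ell),$$
with equality for $K_{1,\ell}$. In particular, for large $n$, the maximum sphericity and maximum contact dimension of an $n$-vertex tree both equal $\kappa(n-1)$.

**Proof.** Let $k=\kappa(\ell)$, so that $\ell\le\tau(k)\le e^{0.28k}$. Every degree is at most $\ell$, and the degrees of two distinct vertices sum to at most $\ell+2$. The second largest degree is therefore at most $\tau(k)/2+1$, and Lemma 2 applies. ∎

Let $c_T$ be the upper limit of $\operatorname{sph}(H)/\log|H|$ as $|H|\to\infty$ through trees. Define $c_L$ in the same way for line graphs.

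**Corollary.** We have
$$c_T=\limsup_{j\to\infty}\frac{j}{\log\tau(j)},\qquad 3.58<c_T<6.96,\qquad c_T<c_L.$$

**Proof.** The formula follows from Theorem 2, since $\kappa(\ell)=j$ exactly when $\tau(j-1)<\ell\le\tau(j)$. The numerical bounds follow from (2) and (3). Applying Theorem 1 along a sequence attaining the upper limit gives
$$c_L\ge\frac{1+\varepsilon}{c_T^{-1}+C\varepsilon^2},$$
and this exceeds $c_T$ for small $\varepsilon$. ∎

**Remark.** In [3] both classes are treated with the same distortion $1/3$, and the constants 105 and 108 differ only through rounding. The corollary shows that the optimal constants differ. Finding $c_T$ is equivalent to finding the lower exponential growth rate of $\tau(j)$. We do not determine $c_L$, and the gap that our proof gives is small.

## 2. A PROOF OF THE SAMPLING LEMMA

We attach a Gaussian vector to each sample point and average squared distances over negatively correlated pairs. The passage from Gaussian space to a finite sample uses an elementary estimate of the kind studied in [6]. Below, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and an unmarked norm of an operator is its operator norm.

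**Proposition 1.** Let $K$ be a kernel on a probability space whose integral operator on $L^2$ has norm at most $\theta$. For independent samples $g_1,\dots,g_D,h_1,\dots,h_D$, let $K_D$ be the matrix $(K(g_i,h_l)/D)$. Then
$$\mathbb E\left(\|K_D\|^2-\theta^2\right)_+\le2\left(\mathbb EK^4/D\right)^{1/2}.$$

**Proof.** For $D$ independent copies $\zeta_i$ of a random vector $\zeta$ in a Hilbert space,
$$\mathbb E\left\|\operatorname{avg}\zeta_i\otimes\zeta_i-\mathbb E\,\zeta\otimes\zeta\right\|_2^2\le\mathbb E\|\zeta\|^4/D.\tag{4}$$
Let $Q$ be the integral operator. Let $Q_1\phi=(Q\phi(g_i))_i$, viewed in $L^2$ of the uniform probability on $\{1,\dots,D\}$.

With $\zeta_i=K(g_i,\cdot)$, (4) compares $Q_1^*Q_1$ with $Q^*Q$. Conditionally on the $g_i$, with $\zeta_l=(K(g_i,h_l))_i$, it compares $K_DK_D^*$ with $Q_1Q_1^*$. By Jensen's inequality, each difference has expected norm at most $(\mathbb EK^4/D)^{1/2}$. ∎

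**Proof of Lemma 1.** We first couple a uniform index $v$ with a standard Gaussian vector $g\in\mathbb R^k$ so that
$$\mathbb E\langle a_v,g\rangle\ge\beta\sqrt k.\tag{5}$$
(For related coupling forms of Sudakov's inequality, see [9].)

Sudakov's inequality [8] says that $m$ points with mutual distances at least $d$ satisfy $\mathbb E\max\langle a,g\rangle\ge cd\sqrt{\log m}$, where $c>0$ is absolute. So we can choose $\beta$ such that $\mathbb E\max_{v\in I}\langle a_v,g\rangle\ge2\beta\sqrt k$ whenever $|I|\ge n/2$.

By Kantorovich duality [11], the maximum of the left side of (5) over all couplings equals
$$\inf\Big\{\mathbb E\max_v(\langle a_v,g\rangle-\phi_v):\ \sum_v\phi_v=0\Big\}.$$
Given $\phi$, put $t=-\min\phi_v$. The expectation is at least $t$. By Markov's inequality, at least half of the indices have $\phi_v\le t$, so it is also at least $2\beta\sqrt k-t$. This proves (5). Consequently the matrix $A=\mathbb E\,a_vg^{\mathsf T}$ has $\|A\|_2\ge\operatorname{tr}A/\sqrt k\ge\beta$.

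Let $M(g,h)\ge0$ be the density, relative to the product measure, of two jointly Gaussian standard vectors with cross-covariance $-\rho I$. By Mehler's formula, its operator has eigenvalue $(-\rho)^d$ on Hermite polynomials of degree $d$. Hence
$$M(g,h)=1-\rho\langle g,h\rangle+K(g,h),$$
where $K$ has operator norm $\rho^2$. A Gaussian integration gives
$$\mathbb EM^4=\left((1-\rho^2)^3(1-9\rho^2)\right)^{-k/2}\le e^{7\rho^2k}.$$
Thus $\mathbb EK^4/D\to0$.

Take independent copies $(v_1,g_1),\dots,(v_{2D},g_{2D})$ of the coupling, and split them into two halves. By Proposition 1 and Chebyshev's inequality, the following hold with probability $1-o(1)$. The matrix $K_D$ between the halves has norm at most $\rho^2+o(1)$, and in each half
$$\|\operatorname{avg}g_i\|,\quad\|\operatorname{avg}g_ig_i^{\mathsf T}-I\|_2,\quad\|\operatorname{avg}a_{v_i}g_i^{\mathsf T}-A\|_2\ \le\ 1/k.\tag{6}$$

On this event, let $y_1,\dots,y_{2D}$ have sum 0 and diameter at most 1, so that all $\|y_i\|\le1$. Put $s=\operatorname{avg}\|y_i\|^2$. If $\operatorname{avg}\|y_i-a_{v_i}\|^2\ge\beta^2/32$, the conclusion follows from (1).

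Otherwise this average is at most $\beta^2/16$ in each half. Let $Y,Y'$ be the averages of $y_ig_i^{\mathsf T}$ over the two halves. By the last two bounds in (6), each is within $\beta/4+o(1)$ of $A$ in Hilbert–Schmidt norm. Therefore
$$\langle Y,Y'\rangle\ge\tfrac7{16}\beta^2-o(1).$$

For $i$ in the first half and $l$ in the second, set
$$\psi_{il}=1-\|y_i-y_l\|^2=(1-\|y_i\|^2)-\|y_l\|^2+2\langle y_i,y_l\rangle\ge0.$$
The two halves have opposite means, so $\operatorname{avg}\psi_{il}\le1-2s$. Treating the three terms of $\psi_{il}$ separately, we obtain from (6) and the bound on $K_D$ that
$$\operatorname{avg}\langle g_i,g_l\rangle\psi_{il}=2\langle Y,Y'\rangle+o(1),\qquad\operatorname{avg}K(g_i,g_l)\psi_{il}\le4\rho^2+o(1).$$
Hence
$$0\le\operatorname{avg}M(g_i,g_l)\psi_{il}\le1-2s-\tfrac78\rho\beta^2+4\rho^2+o(1).$$
Since $\rho\le\beta^2/100$, this gives $s\le\frac12-\frac14\rho\beta^2$ for large $k$. ∎

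## 3. A PROOF OF THE EMBEDDING LEMMA FOR TREES

As in [1], a vertex will be placed at the sum of random vectors along its path from the root. Here, however, siblings must take their directions from a rotated copy of an optimal kissing configuration, whose structure is unknown. We first bound collision probabilities for an arbitrary configuration. It is essential that the exponent 0.285 below exceeds the exponent 0.279 in (2).

**Proposition 2.** There is $\xi>0$ such that the following holds for large $k$ and all $a,b\in[1,6]$. Let $\mathcal C$ be a set of unit vectors in $\mathbb R^k$ with mutual inner products at most $1/2$. For $e\in\mathcal C$, let $u_e$ be a uniform unit vector orthogonal to $e$, chosen independently.

(i) For distinct $e,f\in\mathcal C$,
$$\operatorname{Prob}(\|e+au_e-f-bu_f\|\le1+\xi)\le\exp(-0.285k).$$

(ii) For $e\in\mathcal C$,
$$\operatorname{Prob}(\|e+au_e-f\|\le1+\xi\text{ for some }f\in\mathcal C\setminus\{e\})\le\exp(-0.002k).$$

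**Proof.** (i) Fix a two-dimensional subspace $E$ containing $e,f$. Let $w,w'$ be the projections of $u_e,u_f$ onto $E^\perp$, and let $S$ be the area of the parallelogram they span. We claim that
$$\|e+au_e-f-bu_f\|\le1\quad\text{implies}\quad S<0.751.\tag{7}$$

Let $s,s'$ be the lengths of the projections of $u_e,u_f$ onto $E$. Put
$$\sigma=as+bs',\qquad H=\|aw-bw'\|^2\le1,\qquad z=\sqrt{1-H}.$$
The unit vector along $e-f$ has inner product at least $1/2$ with both $e$ and $-f$. Its inner products with $u_e,u_f$ are therefore at most $\sqrt3s/2$ and $\sqrt3s'/2$ in absolute value. Taking components along this vector gives $z\ge1-\sqrt3\sigma/2$, so $\sigma^2\ge\frac43(1-z)^2$.

With $q=\min(2,\sigma^2+H)$, we have
$$4a^2b^2S^2\le H\|aw+bw'\|^2\le H(2a^2+2b^2-q)\le H(4-q)a^2b^2.$$
The last step uses $(2-q)(a^2b^2-1)+2(a^2-1)(b^2-1)\ge0$. If $q=2$, then $S^2\le1/2$. Otherwise
$$12S^2\le F(z):=(1-z^2)(5+8z-z^2).$$
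The function $F$ is concave on $[0,1]$, with $F(0.387)<6.757$ and $-0.007<F'(0.387)<0$. Its tangent at $0.387$ gives $F<6.76$, which proves (7).

Every configuration $(E,e,f,u_e,u_f)$ has a copy in $\mathbb R^4$. By compactness, for a small $\xi$ independent of $k$, the event in (i) implies $S\le0.7515$.

Now $S=\|w\|\operatorname{dist}(w',\mathbb Rw)$. The squares of the two factors are independent, with laws $\operatorname{Beta}(\frac{k-2}2,\frac12)$ and $\operatorname{Beta}(\frac{k-3}2,1)$. Hence $\mathbb ES^{-(k-4)}=O(k^{3/2})$. By Markov's inequality the probability in (i) is $O(k^{3/2}\,0.7515^k)$, and $\log0.7515<-0.2856$.

(ii) Write $f=ce+\sqrt{1-c^2}f'$ with $f'$ a unit vector orthogonal to $e$, and put $t=\langle u_e,f'\rangle$. If $\|e+au_e-f\|\le1$, the component along $e$ shows that $c\ge0$. Expanding the square then gives
$$t\sqrt{1-c^2}\ge\frac{1-2c+a^2}{2a}\ge1-c.$$
Thus $t\ge\sqrt{(1-c)/(1+c)}$. By compactness, for small $\xi$, the inequality $\|e+au_e-f\|\le1+\xi$ implies $t\ge0.575$, and it implies $t\ge0.66$ when $c\le0.39$.

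For $c_1,c_2\in[0.39,0.5]$, the expression
$$\frac{1/2-c_1c_2}{\sqrt{(1-c_1^2)(1-c_2^2)}}$$
decreases in each variable and is less than 0.411. So the vectors $f'$ with $c>0.39$ have mutual inner products less than 0.411. By (2) and (3), the probability in (ii) is at most
$$\exp(0.279k)(1-0.66^2)^{(k-2)/2}+\exp(0.197k)(1-0.575^2)^{(k-2)/2}.$$
This is less than $\exp(-0.002k)$ for large $k$. ∎

**Proof of Lemma 2.** Put $R=36$. Call a sequence of unit vectors *regular* if its mutual inner products have absolute value at most $\eta$. Here $\eta\le1/(4R)$ is a positive constant, sufficiently small in terms of $\xi$.

Root $T$ at the exceptional vertex. A *fork* is the root or a vertex with at least two children. Retain the forks, the leaves, and all vertices at most $R+1$ generations below a fork, and suppress the others. This gives a tree $T^*$ with $O(\exp(0.28k))$ vertices and positive integer edge lengths. Edges in the first $R+1$ generations below a fork have length 1. From now on, generations refer to $T^*$.

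Place the root at 0. The edge entering $v$ will be a straight segment of its given length, with unit direction $e_v$ and endpoint $x_v$. Suppressed vertices are placed at unit intervals along it. To *expand* a vertex is to choose the directions of all its children.

Let $w(v)$ count the descendants of $v$ in generations $1,\dots,R$. We expand in depth-first order, visiting siblings in a fixed order of nondecreasing $w$. Each generation is an antichain, so the values of $w$ on a set of siblings sum to at most $W=R\exp(0.28k)$.

*Choosing the directions.* For a child $v$ of a fork, define a measure on $\mathbb R^k$ by
$$\nu_v(Z)=\sum_{m=1}^R\operatorname{Prob}\big((e_v,y_1,\dots,y_m)\text{ is regular and }x_v+y_1+\dots+y_m\in Z\big),$$
where the $y_i$ are independent uniform unit vectors. When the search reaches $v$, we specify a forbidden set $Z_v$, described below.

If $u$ lies $h$ generations below $v$, where $0\le h\le R$, define its *risk* $r_v(u)$ by the same sum for $Z_v$, restricted to $m\ge h$, with $y_1,\dots,y_h$ fixed to the actual directions from $v$ to $u$. Thus $r_v(v)=\nu_v(Z_v)$. For $h<R$, a child of $u$ with a uniform direction would have expected risk at most $r_v(u)$.

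A direction is *admissible* at $u$ if it meets two conditions.

* Its inner products with the last $R$ directions leading to $u$ (all of them, if there are fewer) have absolute value at most $\eta$.
* For every $v$ as above with $h<R$, a child in this direction has risk at most $25R\,r_v(u)$.

By (3) and Markov's inequality, the inadmissible directions have measure at most $0.04+o(1)\le0.05$.

Fix $\tau(k)$ unit vectors with mutual angles greater than $60^\circ$. After a uniform rotation, at least $0.9\tau(k)$ of them are admissible with probability at least $1/2$. Condition on this event, and assign admissible vectors to the children of $u$ by a uniform injection. This is also possible at the root, where every direction is admissible. The construction has two properties.

(a) Given all earlier expansions, the direction of any one child has density at most 3 relative to the uniform measure.

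(b) If $\nu_v(Z_v)<(25R)^{-R}$, then the descendants of $v$ in generations $1,\dots,R$ avoid $Z_v$.

For (b), note that all their risks are less than 1. Any $R+1$ consecutive directions are regular, so a descendant in $Z_v$ would have risk at least 1.

*The forbidden sets.* Let $v_1,\dots,v_d$ be the children of a fork, in order. Abbreviate $\nu_{v_i},Z_{v_i},w(v_i)$ to $\nu_i,Z_i,w_i$. Let $P_i$ list the positions of the $w_i$ descendants counted by $w(v_i)$. Write $B(x)$ for the closed unit ball about $x$, and put $g_j(x)=\nu_j(B(x))$.

Conditionally on regularity, $y_1+\dots+y_m$ is within $\xi/2$ of $\sqrt m\,u$, where $u$ is its normalized component orthogonal to $e_v$. This is our requirement on $\eta$. By symmetry, $u$ is uniform among the unit vectors orthogonal to $e_v$. Proposition 2 therefore gives
$$\int g_j\,d\nu_i\le p:=R^2\exp(-0.285k)\quad(i\ne j),\qquad\nu_i\Big(\bigcup_{j\ne i}B(x_{v_j})\Big)\le R\exp(-0.002k).\tag{8}$$

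To leave room for later siblings we use exponential weights, a device familiar from balancing games [10]. Put $\delta=\sqrt{Wp}$, which is exponentially small. For $j\ge i$, let
$$\Phi_{ij}=\sum_{h<i}\sum_{x\in P_h}g_j(x),\qquad\lambda_{ij}=\exp(\Phi_{ij}/\delta).$$
These numbers are known when $v_i$ is reached. Let $Z_i$ consist of the balls $B(x_{v_j})$ for $j\ne i$, the balls $B(x)$ for $x\in P_1\cup\dots\cup P_{i-1}$, and all points $x$ violating either of the inequalities
$$\sum_{j>i}g_j(x)\le\frac{(d-i)p}{\delta},\qquad\sum_{j>i}\lambda_{ij}g_j(x)\le\frac p\delta\sum_{j>i}\lambda_{ij}.\tag{9}$$
By (8) and Markov's inequality,
$$\nu_i(Z_i)\le R\exp(-0.002k)+\Phi_{ii}+2\delta.\tag{10}$$

We prove by induction that $P_i$ avoids $Z_i$. Suppose that this holds for all $h<i$. The ordering of siblings gives $w_h(d-h)\le W$. Hence, by the first inequality in (9),
$$\sum_{x\in P_h}g_j(x)\le Wp/\delta=\delta\qquad(j>h).$$
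Since $\exp(t)\le1+2t$ on $[0,1]$, the second inequality in (9) gives
$$\sum_{j>h}\lambda_{h+1,j}\le(1+2w_h/W)\sum_{j>h}\lambda_{hj}.$$
Iterating, we get $\lambda_{ii}\le d\exp(2)$, so $\Phi_{ii}\le\delta(2+\log d)\le k\delta$. The right side of (10) therefore tends to 0 uniformly, and (b) completes the induction.

*Checking the distances.* Adjacent vertices have distance 1. Given two distinct nonadjacent vertices of $T$, let $v,v'$ be the first vertices of $T^*$ at or below them. Let these lie $s$ and $t$ generations below their last common ancestor, with $s\ge t$.

If $1\le t\le s\le R+1$, that ancestor is a fork, and the given vertices are $v,v'$ themselves. Their distance exceeds 1, either because they are siblings or because each $P_i$ avoids $Z_i$.

If $t=0$ and $s\le R$, the difference of the two positions is, up to sign, a combination of at most $R+1$ regular directions. Its coefficients are nonnegative integers with sum at least 2. Its squared length is thus at least $2(1-R\eta)>1$.

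In the remaining cases, let $\Lambda,\Lambda'$ be the lines containing the edges entering $v,v'$, using the point 0 for the root. We show that
$$\operatorname{Prob}(\operatorname{dist}(\Lambda,\Lambda')\le1)=O(0.4^k).\tag{11}$$
If both $s,t\ge R+2$, rename the vertices so that $v$ is in the later branch. Let $z$ be the ancestor $R+1$ generations above $v$, and condition on all expansions before that of $z$. Then $x_z$ is fixed.

The line $\Lambda$ is determined by the $R+1$ directions from $z$ to $v$. The set $\Lambda'$ is already fixed, unless $v'$ is in a later branch and $t\le R+1$. In that case it is determined by at most $R$ further directions in its own branch. All these directions are chosen at distinct expansions. By (a), at the cost of a factor $3^{2R+1}$, we may take them to be independent and uniform. We retain in the event the condition that the first $R$ directions below $z$ are regular.

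Fix all directions except these $R$. The event then requires the parent of $v$ to lie within distance 1 of the fixed affine subspace $\Lambda'+\mathbb Re_v$, of dimension at most 2. Conditionally on regularity, the displacement of this parent from $x_z$ is rotationally invariant, and its length $r$ is at least $\sqrt{R(1-R\eta)}>5$.

On a sphere of radius $r$, the points within distance 1 of a plane are covered by $O(r^2)$ balls of radius 2. By (3), they have measure $O(r^2(2/r)^{k-1})=O(0.4^k)$. This proves (11).

There are $O(\exp(0.56k))$ pairs of vertices in $T^*$, and $0.4\exp(0.56)<1$. With positive probability, none of the events in (11) occurs. The construction is then a contact representation of $T$ in $\mathbb R^k$. ∎
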